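# Identifiability of Finite Linear Regression Mixtures with Categorical Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hennig's condition for the identifiability of linear regression mixtures requires fewer components than the number of hyperplanes needed to cover the design. Two hyperplanes cover every design with a dummy variable, so the condition admits no proper mixture there. This paper determines what such designs identify. The mixing proportions are constant, and each component has its own, completely unknown error distribution.

On a complete factorial design, two indistinguishable mixtures with at most $s$ components have the same distribution of effects outside some set of at most $2s-2$ factors. An $s$-component mixture is identified, among mixtures with at most $s$ components, if its components differ pairwise in at least $2s-1$ factors. Both bounds are exact.

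Now let the design be random, with $p$ dummy variables, independent factors and level probabilities at least $\delta$. For large $p$ and with high probability, $(1+\varepsilon)\delta^{-1}p\log_2 s$ points identify all $s$-component mixtures whose components differ pairwise in at least $D$ factors. Here $D$ does not depend on $p$, and it is polynomial in $s$ in the Normal model. Without separation, $(1+\varepsilon)p\log_2(2s)$ points confine each ambiguity to a bounded number of factors. Both design sizes are asymptotically sharp when $s$ is a power of two.

*Keywords and phrases:* Identifiability, Mixture of Regressions, Dummy Variables, Factorial Design, Random Design

## 1 Introduction

A model can fail to be identifiable as a whole although a large and explicit set of its parameter values is determined by the distribution. We therefore use a pointwise notion.

**Definition 1.1 (Identified parameter)** *Let $(P_\omega)_{\omega\in\Omega}$ be a family of distributions. Then $\omega$ is identified in $\Omega$ if $P_{\hat\omega}=P_\omega$ and $\hat\omega\in\Omega$ imply $\hat\omega=\omega$.*

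Finite Normal mixtures are identifiable (Teicher (1963)). For mixtures of Normal linear regressions, Hennig (1996, 2000) showed that the answer depends on the independent variables, the "carriers". With fixed carriers, mixtures of $s$ components are identifiable if $s$ hyperplanes cannot cover the design. With $p$ carriers this takes more than $sp$ design points.

If a carrier is a dummy variable, the hyperplanes $x_1=0$ and $x_1=1$ cover the design however large it is. The difficulty is real: the regression functions $\{0,1\}$ and $\{x_1,1-x_1\}$ cannot be distinguished. It is discussed by Grün and Leisch (2008) and by Gormley and Frühwirth-Schnatter (2018). In the analysis of variance and in much of conjoint analysis, all carriers are of this kind. In the spirit of Hennig's partial identifiability, we ask how much can be lost, for which mixtures nothing is lost, and how many design points are needed.

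Section 2 defines the models, section 3 gives the counterexamples, and section 4 proves the following results. Competing mixtures have at most $s$ components. Proportions are constant and errors arbitrary unless stated otherwise.

- On a complete factorial design, each ambiguity concerns the effects of at most $2s-2$ factors. There is none if the $s$ components differ pairwise in at least $2s-1$ factors (Theorem 4.1). Theorem 4.2 is an analogue for Normal errors and component-specific carrier distributions of full support.
- The main result, Theorem 4.8, treats random designs with independent factors whose levels have probability at least $\delta$. For large $p$, with high probability, $(1+\varepsilon)\delta^{-1}p\log_2s$ points identify simultaneously all mixtures whose $s$ components differ pairwise in at least $D(s,\delta,\varepsilon)$ factors.
- For the same designs and without separation, $(1+\varepsilon)p\log_2(2s)$ points confine each ambiguity to a number of factors that does not depend on $p$ (Theorem 4.9).

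The last two statements fail below $(1-\varepsilon)\delta^{-1}p\lfloor\log_2s\rfloor$ and $(1-\varepsilon)p\lfloor\log_2(2s)\rfloor$ points respectively. Categorical carriers thus have two different thresholds, and the one for exact identification is governed by the rarest level.

Earlier results for unknown errors assume that the support of the carriers contains an open set (Ma, Wang, Xu and Yao (2018)), or they rely on a continuous carrier or on conditions on the transforms of the errors (Kitamura and Laage (2018)).

For known errors and equal proportions, the problem is to recover a finite set from its projections. Matoušek, Přívětivý and Škovroň (2008) showed that $O(\log s\log\log s)$ generic directions suffice in the plane. In higher dimension, Dym et al. (2025) give the upper bound $sp+1$ for directions in general position and a lower bound of order $p\log s$; see also Lester and Sørensen (2026). These upper bounds do not apply to dummy vectors, which are far from general position. The case $s=2$ is essentially real phase retrieval. There, Krahmer and Liu (2018) showed that $O(p)$ Bernoulli measurements determine sufficiently flat signals. The sources of the proof techniques are named where they are used.

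**Notation:** There are $m$ factors. Factor $k$ has levels $0,\dots,d_k$, where $d_k\ge1$, coded by $x^{(k)}\in\{0,e_1,\dots,e_{d_k}\}\subset\mathbb R^{d_k}$. Put $p=\sum d_k$ and $d=\max d_k$. The complete factorial design $\mathcal X\subset\{0,1\}^p$ is the set of all $x=(x^{(1)},\dots,x^{(m)})$. The intercept is not part of $x$.

For a coefficient vector $\beta$ over any field, the *weight* $|\beta|$ is the number of factors $k$ with $\beta^{(k)}\ne0$. For a set $J$ of factors, $\beta^{-J}$ is $\beta$ with the blocks in $J$ deleted. Entropies $H$ are in bits. Throughout, $s\ge2$.

## 2 Models for Regression Mixtures with Categorical Carriers

**Model 2.1 (Fixed carriers, mixture model)** *At design points $x_1,\dots,x_n\in\mathcal X$ the responses are independent, with distributions*

$$P_{\omega,x_i}=\sum_j\pi_jF_j(\,\cdot-\beta_j'x_i).$$

*The parameter $\omega$ is an unordered list of components $(\pi_j,\beta_j,F_j)$, where $\pi_j>0$, $\sum\pi_j=1$, $\beta_j\in\mathbb R^p$ and $F_j$ is any distribution on $\mathbb R$. Let $\Omega_s$ be the set of lists with at most $s$ components, and $\Omega_s^{\mathcal N}$ the subset in which all $F_j$ are Normal.*

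The intercepts are absorbed into the $F_j$, so $\Omega_s^{\mathcal N}$ is Hennig's mixture model with fixed carriers. Two mixtures are *equivalent* on a design if $P_{\omega,x}=P_{\hat\omega,x}$ at all its points.

**Definition 2.2 (Separation, agreement)** *A mixture $\omega\in\Omega_s$ is $D$-separated if it has exactly $s$ components and $|\beta_j-\beta_l|\ge D$ for $j\ne l$. Two mixtures agree outside $J$ if, for every vector $\gamma$,*

$$\sum_{j:\ \beta_j^{-J}=\gamma}\pi_j=\sum_{l:\ \hat\beta_l^{-J}=\gamma}\hat\pi_l .$$

Separation only counts the factors whose effects differ; the differences may be arbitrarily small. It is never assumed for the competing mixture.

**Model 2.3 (Random design)** *In model 2.1, the levels of all factors at all $n$ design points are drawn independently, and every level has probability at least $\delta\in(0,\frac12]$. The design is then held fixed.*

In this model $d<1/\delta$.

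**Model 2.4 (Random carriers, Normal errors)** *With probability $\pi_j>0$, $x$ is drawn from a distribution $G_j$ on $\mathcal X$, and then $y$ is drawn from $\mathcal N(\alpha_j+\beta_j'x,\sigma_j^2)$. There are at most $s$ components.*

Here the membership probabilities may depend on $x$ in any way.

## 3 Examples for Non-identifiability

In examples 3.1, 3.3 and 3.4 all errors are standard Normal and the listed regression functions have equal proportions.

**Example 3.1 (An ambiguity in $2s-2$ factors)** Take two-level factors and write $\xi_k=2x_k-1$. Let $c_1=0$ and $c_j=\xi_2+\dots+\xi_{2j-1}$. For $j=1,\dots,s-1$, the pairs

$$\{c_j\pm\xi_{2j-1}\}\quad\text{and}\quad\{c_j\pm\xi_{2j}\}$$

take the same two values at every $x$. Collect the left pairs in one list and the right pairs in another. From both lists delete the $s-2$ common functions $c_{j+1}-\xi_{2j+1}=c_j+\xi_{2j}$. This leaves two mixtures with $s$ components that are equivalent on $\mathcal X$.

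Let $k\in\{2j-1,2j\}$. Pairs with an index other than $j$ contribute the same coefficients of $\xi_k$ to both lists. The pairs with index $j$ contribute $\{\gamma-1,\gamma+1\}$ to one list and $\{\gamma,\gamma\}$ to the other, for some $\gamma$. Hence the mixtures agree outside $J$ only if $J\supset\{1,\dots,2s-2\}$.

For $s=2$, $\xi_2$ can be replaced by any $\xi_k$ with $k\geq2$. The exceptional set therefore has to depend on both mixtures.

**Example 3.2 (Separation $2s-2$ is not enough)** Take two-level factors, put $S=x_1+\dots+x_{2s-2}$, and expand

$$\prod_{r=0}^{2s-2}(X+z^r)=\sum_{j=0}^{2s-1}Q_j(z)X^j .$$

The $Q_j$ have nonnegative coefficients, and $Q_j(1)=\binom{2s-1}{j}$. Let $\pi_jF_j$ be the measure with generating function $2^{2-2s}Q_j$, and give it the regression function $jS$. Setting $X=-z^S$ shows that the even $j$ and the odd $j$ form mixtures that are equivalent on $\mathcal X$. Both are $(2s-2)$-separated.

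**Example 3.3 (Too few design points)** This is the classical cube construction; see Dym et al. (2025). Let $k=\lfloor\log_2(2s)\rfloor$. Split any design into $k$ groups of at most $\lceil n/k\rceil$ points, and assume $w:=p-\lceil n/k\rceil\ge1$. Choose $u_j$ orthogonal to group $j$, and put $u_A=\sum_{j\in A}u_j$ for $A\subset\{1,\dots,k\}$.

Each $u_j$ ranges over a space of dimension at least $w$. So, for almost every choice, any two of the $u_A$ differ in at least $w$ coordinates, and hence in at least $w/d$ factors.

At a point of group $j$, adding $j$ to $A$ or removing it does not change $u_A'x$. The sets $A$ of even size and those of odd size therefore give equivalent mixtures with $2^{k-1}\le s$ components. If $n\le(1-\varepsilon)pk$, these do not agree outside any set of fewer than $(\varepsilon p-1)/d$ factors.

**Example 3.4 (A rare level)** Let the affine function $g(x)$ be the indicator of one level of one factor, and let $n_1$ design points have $g=1$. Construct the $u_A$ for these points only, with $k=\lfloor\log_2s\rfloor$ groups. Consider the two lists

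$$u_A'x+g(x)\,1(|A|\text{ even}),\qquad u_A'x+g(x)\,1(|A|\text{ odd}),$$

where $|A|$ is the size of $A$ and $A$ runs through all $2^k$ subsets in each list. Where $g=0$ the lists have the same values trivially. Where $g=1$ they do so by the argument of example 3.3. Adding common components with generic slopes brings both mixtures to $s$ components.

Suppose that the level has probability $\delta$ in model 2.3 and that $n\le(1-\varepsilon)\delta^{-1}pk$. Then $n_1\le(1-\varepsilon/2)pk$ with probability tending to one as $p\to\infty$. In that case the two mixtures are distinct, equivalent, and separated by a number of factors proportional to $p$.

## 4 Identifiability results

To compare two mixtures of model 2.1, we index the components of both by a set $V$ with at most $2s$ elements. Put $\mu_v=\pi_vF_v$ for the first mixture and $\mu_v=-\pi_vF_v$ for the second. Let $b_v(t)$ be the Fourier transform of $\mu_v$. For $A\subset V$ put

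$$R_A(x)=\sum_{v\in A}\mu_v(\,\cdot-\beta_v'x).$$

Equivalence means that $R_V(x)=0$ at all design points. The *$J$-classes* are the sets of indices with a common value of $\beta_v^{-J}$. Agreement outside $J$ means that every $J$-class has total signed mass zero.

We begin with the complete design. The first theorem is related to Kruskal's uniqueness theorem for tensors. Its dimension count is a case of the splitting theorem of Lovitz and Petrov (2023), proved here by a stabilizer argument as in Mirandola and Zémor (2015).

**Theorem 4.1 (Complete factorial design)** *If $\omega,\hat\omega\in\Omega_s$ are equivalent on $\mathcal X$, they agree outside some set of at most $2s-2$ factors. On $\mathcal X$, every $(2s-1)$-separated mixture is identified in $\Omega_s$. Neither number can be reduced.*

**Proof:** For real $t$ define $z_x\in\mathbb C^V$ by $z_x(v)=\exp(\mathrm it\beta_v'x)$. Vectors in $\mathbb C^V$ are multiplied coordinatewise. Write $z_{k,l}$ for $z_x$ when $x$ has factor $k$ at level $l$ and all other factors at level $0$. Put

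$$E_0=\mathbb C\cdot(1,\dots,1),\qquad E_k=\sum_{l=0}^{d_k}z_{k,l}E_{k-1}.$$

Then $E_{k-1}\subset E_k$, and $E_m$ is spanned by all $z_x$, $x\in\mathcal X$. By equivalence,

$$\sum_vb_v(t)z(v)=0\qquad\text{for all }z\in E_m.\tag{1}$$

Minors of the matrix $(z_x(v))$ are entire functions of $t$. So, outside a discrete set of $t$, the dimensions of the $E_k$ are constant, and $z_{k,l}(u)=z_{k,l}(v)$ only if the corresponding coefficients of $\beta_u$ and $\beta_v$ are equal. Consider only such $t$.

Since $b_v(t)\ne0$ near $t=0$, (1) gives $\dim E_m\le2s-1$. Hence

$$J:=\{k:\dim E_k>\dim E_{k-1}\}$$

has at most $2s-2$ elements. For $k\notin J$ we have $z_{k,l}E_k\subset E_k$, and therefore $z_{k,l}E_m\subset E_m$. The algebra generated by these $z_{k,l}$ contains the indicator $1_A$ of each $J$-class $A$. Apply (1) to $1_Az_x$ and extend to all $t$ by continuity. This gives

$$R_A(x)=0\quad\text{for every $J$-class $A$ and all }x\in\mathcal X.\tag{2}$$

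Taking total masses proves the first assertion.

If $\omega$ is $(2s-1)$-separated, its components lie in $s$ different classes. By (2), each of these classes contains a component of $\hat\omega$, and hence exactly one. For such a pair, (2) at $x=0$ gives equal proportions and equal error distributions. Then (2) at the other points gives equal slopes. Examples 3.1 and 3.2 prove the last assertion. ∎

The next proof adapts an argument of Linial and Radhakrishnan (2005). It uses the theorem of Alon and Füredi (1993): hyperplanes that miss one vertex of $\{0,1\}^w$ and cover all the others number at least $w$.

**Theorem 4.2 (Random carriers, partial identifiability)** *Let two mixtures of model 2.4 give the same distribution of $(x,y)$, and let all $G_j$ of the first have support $\mathcal X$. Then for every $j$ there is an $l$ with $\hat\sigma_l=\sigma_j$ and $|\hat\beta_l-\beta_j|\le2s-2$. If the first mixture has $s$ components whose slopes differ pairwise in more than $4s-4$ factors, both mixtures have the same parameters $(\alpha_j,\beta_j,\sigma_j)$.*

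**Proof:** Fix $j$ and put $f_l(x)=\hat\alpha_l-\alpha_j+(\hat\beta_l-\beta_j)'x$. By the identifiability of Normal mixtures at each $x$, the zero sets of the $f_l$ with $\hat\sigma_l=\sigma_j$ cover $\mathcal X$. Let $I_j$ index a minimal subcover. Take $l\in I_j$ and a point $x_0$ that lies in no other set of this subcover.

In each of the $|\hat\beta_l-\beta_j|$ factors on which $f_l$ depends, choose a change of level, starting from $x_0$, that changes $f_l$. At least half of these changes have the same sign; say $w$ of them do. Combining them gives an affine copy of $\{0,1\}^w$ in $\mathcal X$ on which $f_l$ vanishes only at $x_0$. The other sets of the subcover miss $x_0$ and cover the rest of this cube. So $w\le s-1$, and $|\hat\beta_l-\beta_j|\le2s-2$.

Under the separation assumption, the $s$ nonempty sets $I_j$ are disjoint. Each then consists of a single $l$, and this $f_l$ vanishes on all of $\mathcal X$. ∎

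Now we turn to random designs. Lemma 4.3 converts equivalence into coincidences between finitely many affine functions. Lemma 4.4 shows that many coincidences force an overdetermined linear system. Lemmas 4.5 and 4.6 show that such a system is unlikely to have a solution of large weight.

**Lemma 4.3 (Finitely many intercepts)** *Suppose that $R_V(x_i)=0$ for $i=1,\dots,n$. There are nonempty sets $T_v\subset\mathbb R$, each with at most $(2s)!$ elements, with the following property. If the sets $T_v+\beta_v'x_i$ with $v\in A$ are disjoint from those with $v\notin A$, then $R_A(x_i)=0$. If all errors are Normal, the $T_v$ can be taken as singletons.*

**Proof:** For Normal errors, let $T_v$ consist of the mean of $F_v$ and use the linear independence of distinct Normal distributions.

In general, the vector $b(t)$ lies in the kernel of the matrix $(\exp(\mathrm it\beta_v'x_i))_{i,v}$. Let $\rho$ be the largest order of a minor $\Delta(t)$ that does not vanish identically. For each column outside this minor, Cramer's rule gives a kernel vector $\kappa(t)$ whose entries are zero or signed minors of order $\rho$. These vectors span the kernel whenever $\Delta(t)\neq0$.

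Each entry $\kappa_v(t)$ is a linear combination of at most $\rho!$ exponentials $e^{\mathrm it\tau}$. Let $T_v$ collect the frequencies $\tau$ in the $v$th entries of all these vectors, or let $T_v=\{0\}$ if there are none. It has at most $(2s-\rho)\rho!\le(2s)!$ elements.

Under the disjointness assumption, linear independence of exponentials gives

$$\sum_{v\in A}\kappa_v(t)\exp(\mathrm it\beta_v'x_i)=0$$

for each $\kappa$. The same then holds for $b(t)$ when $\Delta(t)\ne0$, and for all $t$ by continuity. ∎

The next lemma is a variant of the discrete Brascamp–Lieb inequality (Christ et al. (2013)), in the entropy form that Brakensiek, Chen, Dhar and Zhang (2025) use for list recovery. Alon, Bucić and Sauermann (2025) use a related bound for unit distances. It matters here that only actual differences of points are counted.

**Lemma 4.4 (Entropy and dimension)** *Let $Z$ be a random element of a finite vector space $U$, and let $\mathcal P_1,\dots,\mathcal P_n$ be partitions of its range. For a subspace $W$, let $A_i(W)$ be the span of those differences $z-z'$ that lie in $W$ and have $z,z'$ in one block of $\mathcal P_i$. If $\sum_i\dim A_i(W)\le\lambda\dim W$ for all $W$, then*

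$$\sum_iH(Z\mid\mathcal P_i)\le\lambda H(Z),$$

*where the conditioning is on the block containing $Z$.*

**Proof:** Put $g(W)=H(Z\mid Z\bmod W)$. Construct $0=W_0\subsetneq\dots\subsetneq W_k=U$ by choosing $W_j$, given $W_{j-1}$, to maximize

$$\theta_j=\frac{g(W_j)-g(W_{j-1})}{\dim W_j-\dim W_{j-1}}.$$

Then $\theta_1\ge\dots\ge\theta_k\ge\theta_{k+1}:=0$. Indeed, if $\theta_{j+1}>\theta_j$, then $W_{j+1}$ would have been a better choice than $W_j$.

Write $Z_j=Z\bmod W_j$ and $A_{ij}=A_i(W_j)$. The value $Z_j$ and the block of $\mathcal P_i$ together determine $Z$ modulo $A_{ij}$. Also $A_{i,j-1}\subset A_{ij}\cap W_{j-1}$. Therefore

$$H(Z_{j-1}\mid Z_j,\mathcal P_i)\le g(W_{j-1}+A_{ij})-g(W_{j-1})\le\theta_j(\dim A_{ij}-\dim A_{i,j-1}).$$

The chain rule and summation by parts give

$$\sum_iH(Z\mid\mathcal P_i)\le\sum_j(\theta_j-\theta_{j+1})\sum_i\dim A_{ij}\le\lambda\sum_j(\theta_j-\theta_{j+1})\dim W_j=\lambda H(Z).\qquad∎$$

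In the next two lemmas we work over $\mathbb F_q$ with $q$ prime. We fix an integer $\Lambda\le q$ such that

$$\eta:=\frac{2}{\delta\sqrt\Lambda}<1 .$$

A *random row* is the dummy vector, of length at most $p$, of a set of independent factors whose levels all have probability at least $\delta$. Part (a) below follows Odlyzko (1988). Part (b) is an inequality of the type of Halász (1977), with a Hölder argument as in Ferber, Jain and Zhao (2022).

**Lemma 4.5 (Anticoncentration)** *Let $y$ be a random row.*

*(a) The probability that $y$ is orthogonal to a given space of dimension at least $T$ is at most $e^{-\delta^2T}$.*

*(b) Let $G$ have $k$ rows, and let every nontrivial combination of them have weight at least $k\Lambda$. Then $P(Gy=g)\le\eta^k$ for every $g$.*

**Proof:** (a) Take a basis whose vectors have different last nonzero coordinates. These coordinates lie in at least $\delta T$ factors. Keep one basis vector for each of these factors, and reveal the factors in order. Given the earlier factors, each kept vector is orthogonal to $y$ with probability at most $1-\delta\le e^{-\delta}$.

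(b) We first choose $\Lambda$ bases of $\mathbb F_q^k$ among the columns of $G$, with all $k\Lambda$ columns in different factors. To extend an incomplete basis, take $\xi\ne0$ orthogonal to it. Since $|\xi'G|\ge k\Lambda$, some unused factor has a column $\gamma$ with $\xi'\gamma\ne0$, and we add this column.

Consider a factor with level probabilities $w_l$, and let $t_l$ be the contribution of level $l$ to $\xi'Gy$. Thus $t_0=0$, and the other $t_l$ are the numbers $\xi'\gamma$ for the columns $\gamma$ of this factor. We have

$$\Big|\sum_lw_le^{2\pi\mathrm it_l/q}\Big|^2=1-4\sum_{l<l'}w_lw_{l'}\sin^2\frac{\pi(t_l-t_{l'})}q .$$

Representing residues in $[-q/2,q/2]$, the modulus is therefore at most $\psi(t_l):=\exp(-8\delta^2t_l^2/q^2)$ for each $l$. Fourier inversion and Hölder's inequality over the $\Lambda$ bases give

$$P(Gy=g)\le q^{-k}\sum_{\xi}\prod_{\gamma\text{ chosen}}\psi(\xi'\gamma)\le\Big(\frac1q\sum_t\psi(t)^\Lambda\Big)^k\le\Big(\frac1q+\frac1{\delta\sqrt\Lambda}\Big)^k\le\eta^k.\qquad∎$$

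Call a matrix with $r$ rows *spread* if every nontrivial combination of its rows has weight at least $r\Lambda$. Levi, Mosheiff and Shagrithaya (2024) expose a solution space point by point for codes over large fields. Here coincidences are far more probable than $1/q$, so we keep track of their rank at each point.

**Lemma 4.6 (Overdetermined systems)** *Let $y_1,\dots,y_n$ be independent random rows on the same factors. Fix $a_i\times r$ matrices $C_i$ of rank $a_i$ and vectors $g_i$. Put $M=\sum a_i$ and $T=\lceil\delta^{-2}r\log(q/\eta)\rceil$. Then*

$$P\big(\exists\text{ spread }B:\ C_iBy_i=g_i\text{ for all }i\big)\le q^{rT}\,2^M\,\eta^{M-rp}.$$

**Proof:** For a nonempty affine space $\mathcal S$ of matrices and $c\in\mathbb F_q^r$, let $\rho(c)$ be the dimension of $\{c'B:B\in\mathcal S\}$. Then $W(\mathcal S)=\{c:\rho(c)=0\}$ is a subspace, and it can only grow when $\mathcal S$ shrinks.

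Fix a string of $r$ symbols from $\{1,\dots,q^T\}$. Start with the space $\mathcal S$ of all matrices, and for $i=1,\dots,n$ do the following.

1. While some $c$ has $0<\rho(c)<T$, take the first such $c$ in a fixed order. Use the next symbol to select one of the fewer than $q^T$ values of $c'B$, and restrict $\mathcal S$ to that value. Stop if the symbol is out of range.
2. Stop if, for some nonzero $c\in W(\mathcal S)$, the constant vector $c'B$ has weight less than $r\Lambda$.
3. Impose $C_iBy_i=g_i$ on $\mathcal S$. Stop if the result is empty.

Each use of a symbol enlarges $W(\mathcal S)$, so $r$ symbols are enough. If a spread solution exists, then for some string it stays in $\mathcal S$ and the process never stops. It remains to bound the probability of not stopping, for a fixed string, by $2^M\eta^{M-rp}$.

Let $\Phi=\eta^{-\dim\mathcal S}$, and let $\Phi=0$ after a stop. Steps 1 and 2 do not increase $\Phi$. Before step 3, $\mathcal S$ depends only on $y_1,\dots,y_{i-1}$, and we condition on these. Let $A$ be the row space of $C_i$ and $k=\dim(A\cap W(\mathcal S))$.

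Surviving step 3 requires the $k$ equations belonging to a basis of $A\cap W(\mathcal S)$. They do not depend on $B\in\mathcal S$. By step 2 and Lemma 4.5(b), they hold with probability at most $\eta^k$.

Call $y_i$ exceptional if $c'By_i$ is constant on $\mathcal S$ for some $c\notin W(\mathcal S)$. By step 1 and Lemma 4.5(a), this has probability at most $q^re^{-\delta^2T}\le\eta^r\le\eta^{a_i}$. If $y_i$ is not exceptional and the process survives, $\dim\mathcal S$ falls by exactly $a_i-k$.

For $a_i\ge1$, step 3 therefore multiplies $\Phi$ in conditional expectation by at most

$$\eta^k\eta^{a_i-k}+\eta^{a_i}\le(2\eta)^{a_i}.$$

For $a_i=0$ it changes nothing. At the end $E\Phi\le\eta^{-rp}(2\eta)^M$, and $\Phi\ge1$ unless the process has stopped. ∎

Let $\ell_1,\dots,\ell_N$ be real affine functions of $x$, and form $J$-classes from their slopes as before. Let $\Gamma_i$ be the graph that joins two distinct classes if $\ell_u(x_i)=\ell_v(x_i)$ for some $u$ in one and $v$ in the other. A partition of a set of classes is *$L$-local at $x_i$* if any two classes in one block are joined in $\Gamma_i$ by a path of length at most $L$.

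**Proposition 4.7 (Coincidences in a random design)** *For $\delta\in(0,\frac12]$ and $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Let $N\ge2$, $L\ge1$, $K=N^{2L}$, $p\ge K^C$ and $n\le Kp/\delta$. In model 2.3, with probability at least $1-e^{-p}$, every family of $N$ affine functions admits a set $J$ of at most $K^C$ factors such that*

$$\sum_{i=1}^nH(Z\mid\mathcal P_i)\le(1+\varepsilon)\,p\,H(Z)\tag{3}$$

*whenever $Z$ is a random $J$-class and each $\mathcal P_i$ is a partition of its range that is $L$-local at $x_i$.*

**Proof:** Let $\Lambda=K^{C_1}$, where the integer $C_1=C_1(\delta,\varepsilon)$ is so large that

$$2eK^2\delta^{-1}\eta^{\varepsilon/2}\le e^{-2}.\tag{4}$$

The constant $C$ will be much larger than $C_1$. In particular $N,\Lambda\le p$.

*Step 1: Reduction modulo a prime.* Fix the design and the functions. Regard their $\nu=N(p+1)$ coefficients as unknowns. Consider all equations $\ell_u(x_i)=\ell_v(x_i)$, and all equalities of single slope coordinates $\beta_{ua}=\beta_{va}$, that the given functions satisfy. This homogeneous system has coefficients $0,\pm1$. By Cramer's rule, its solution space has an integer basis with entries bounded by $\nu!$.

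The given functions satisfy at most $N^2p\le\nu^2$ inequalities $\beta_{ua}\ne\beta_{va}$. For each of them, some basis vector gives $\beta_{ua}-\beta_{va}$ a nonzero integer value of modulus at most $2\nu!$. Together these integers have at most $\nu^4$ prime divisors. By Chebyshev's estimate, some prime $q\in(\nu^2,\nu^6]$ divides none of them. Then $p<q\le p^{13}$.

A vector space over $\mathbb F_q$ is not the union of fewer than $q$ proper subspaces. So a combination of the reduced basis vectors satisfies all the inequalities. We obtain affine functions $\bar\ell_u$ over $\mathbb F_q$, with slopes $\bar\beta_u$, that retain all coincidences at design points. For every $J$ they have the same $J$-classes as the $\ell_u$.

*Step 2: Choice of $J$.* Start with $J=\emptyset$, and let $U$ be the span of the $\bar\beta_u^{-J}$. While $U$ contains a nonzero vector of weight less than $N\Lambda$, add to $J$ the factors on which it is nonzero. Each addition lowers $\dim U$. At the end, $J$ has at most $N^2\Lambda\le K^C$ elements, and every nonzero vector of $U$ has weight at least $N\Lambda$. Identify each class with its vector $\bar\beta_u^{-J}\in U$.

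*Step 3: Failure of (3) gives an overdetermined system.* Suppose that (3) fails. By Lemma 4.4 there is a subspace $W\subset U$ of dimension $r\ge1$ with

$$\sum_i\dim A_i(W)\ge M:=\lceil(1+\varepsilon)pr\rceil .$$

A matrix $B$ whose rows form a basis of $W$ is spread.

Call a formal sum of $L$ differences $\bar\ell_u-\bar\ell_v$ a *form*, allowing $u=v$. There are $K$ forms. If $z,z'$ lie in one block of $\mathcal P_i$, summing along a path in $\Gamma_i$ gives a form that vanishes at $x_i$ and has slope $z-z'$ outside $J$.

Hence there are $M$ pairs $(i,f)$ of a design point and a form such that $f$ has slope $c_f'B$ outside $J$ and

$$c_f'Bx_i^{-J}=-f^J(x_i).\tag{5}$$

Here $f^J$ consists of the intercept of $f$ and its terms in $J$. The vectors $c_f\in\mathbb F_q^r$ that occur with a common $i$ are linearly independent.

*Step 4: Union bound.* Fix $q$, $J$, $r$, all $c_f$ and $f^J$, and the set of pairs. Condition on the levels of the factors in $J$. By Lemma 4.6, the system (5) has a spread solution with probability at most $q^{rT}2^M\eta^{M-rp}$.

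We have $M-rp\ge\varepsilon M/2$ and $M\ge p$. The number of sets of pairs is at most

$$\binom{nK}{M}\le(eK^2/\delta)^M .$$

By (4), the sum over these sets is at most $q^{rT}e^{-2p}$. The remaining data can be chosen in at most

$$p^{13}\,(p+1)^{N^2\Lambda}\,N\,p^{13K(N+1+N^2\Lambda/\delta)}$$

ways. Moreover $T=O(\delta^{-2}N\log p)$. The total probability is thus at most $\exp(K^{C_2}\log^2p-2p)$ for some $C_2=C_2(\delta,\varepsilon)$. This is at most $e^{-p}$ if $p\ge K^C$ and $C$ is large enough. ∎

**Theorem 4.8 (Random design, identifiability)** *Let $s\ge2$, $\delta\in(0,\frac12]$ and $\varepsilon\in(0,1]$. There are $D=D(s,\delta,\varepsilon)$ and $c=c(\delta,\varepsilon)>0$ such that the following holds in model 2.3. If $p\ge D$ and*

$$n\ge(1+\varepsilon)\,\delta^{-1}p\log_2s,$$

*then, with probability at least $1-2e^{-cp}$, every $D$-separated mixture is identified in $\Omega_s$. With $\Omega_s^{\mathcal N}$ in place of $\Omega_s$, one can take $D=s^{C(\delta,\varepsilon)}$.*

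**Proof:** We may discard design points and assume that $n$ is the smallest admissible integer. Put $\varepsilon'=\varepsilon/4$ and $L=2$. Let $N=2s\cdot(2s)!$ in general, and $N=2s$ in the Normal model. Apply Proposition 4.7 with $\varepsilon'$, and let $C$ be its constant.

We need one more property of the design:

$$\text{every nonconstant affine function of at most }K^C\text{ factors is nonzero at }\ge(1-\varepsilon')\delta n\text{ design points.}\tag{6}$$

A fixed such function is nonzero at $x_i$ with probability at least $\delta$. By Hoeffding's inequality it violates (6) with probability at most $\exp(-2(\varepsilon'\delta)^2n)$.

Such a function involves at most $p_0=\lceil K^C/\delta\rceil$ dummy variables. Its zeros in the corresponding cube are determined by their affine hull, and hence by at most $p_0+1$ of them. So there are at most $(p+1)^{K^C}(2^{p_0}+1)^{p_0+1}$ zero sets to consider. Consequently (6) fails with probability at most $\exp(-(\varepsilon'\delta)^2p)$ if $p\ge D:=K^{C'}$, for a large $C'=C'(\delta,\varepsilon)>C$. In the Normal model $K=(2s)^4$, so $D$ is polynomial in $s$.

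Fix a design with both properties. Let $\omega$ be $D$-separated, and suppose that $\hat\omega\ne\omega$ is equivalent to it. Cancel the components common to both lists. Then $s_1\ge1$ components of $\omega$ and at most $s_1$ components of $\hat\omega$ remain. Let $V$ index these; we still have $R_V(x_i)=0$.

Take the sets $T_v$ of Lemma 4.3. Apply the proposition to the functions $\tau+\beta_v'x$, $\tau\in T_v$, repeating some of them to obtain exactly $N$. The resulting $J$ has fewer than $D$ factors, so each $J$-class contains at most one component of $\omega$. The classes are of four types:

| number of classes | components of $\omega$ | components of $\hat\omega$ |
|---|---|---|
| $h_1$ | one | none |
| $h_2$ | none | at least one |
| $h_3$ | one | one |
| $h_4$ | one | at least two |

We have $s_1=h_1+h_3+h_4$ and $h_2+h_3+2h_4\le s_1$. Hence

$$h_1\ge h_2+h_4.\tag{7}$$

Call a class $A$ *active* at $x_i$ if $R_A(x_i)\ne0$. Classes of the first two types are always active. So is a class of the third type whose two slopes are equal, since its two components are not identical.

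Suppose that a class of the third type has slopes $\beta\ne\hat\beta$. No distribution equals a nontrivial translate of itself, so the class is inactive for at most one value of $(\beta-\hat\beta)'x$. This function involves only factors in $J$. By (6), the class is active at no fewer than $(1-\varepsilon')\delta n$ points.

From $\delta\le\frac12$ and (7),

$$h_1+h_2+\delta h_3=\delta s_1+(1-\delta)h_1-\delta h_4+h_2\ge\delta(s_1+3h_2).$$

There are therefore at least $(1-\varepsilon')\delta n(s_1+3h_2)$ pairs of a class and a design point at which it is active.

By Lemma 4.3, a class that is active at $x_i$ is not isolated in $\Gamma_i$. A minimal edge cover partitions the non-isolated vertices of $\Gamma_i$ into stars with at least two vertices. Adding the isolated vertices as singletons gives a $2$-local partition $\mathcal P_i$.

Let $Z$ be uniform on the $s_1+h_2$ classes. Then $H(Z\mid\mathcal P_i)$ is at least the proportion of classes that are active at $x_i$. With $u=h_2/s_1\in[0,1]$, inequality (3) yields

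$$(1-\varepsilon')\,\delta n\,\frac{1+3u}{1+u}\le(1+\varepsilon')\,p\,\big(\log_2s+\log_2(1+u)\big).$$

By convexity, $(1+u)\log_2(1+u)\le2u\le2u\log_2s$. It follows that

$$(1-\varepsilon')\,\delta n\le(1+\varepsilon')\,p\log_2s .$$

Since $(1+\varepsilon')/(1-\varepsilon')<1+\varepsilon$, this contradicts the assumption on $n$. ∎

**Theorem 4.9 (Random design, partial identifiability)** *Let $s\ge2$, $\delta\in(0,\frac12]$ and $\varepsilon\in(0,1]$. There is $D=D(s,\delta,\varepsilon)$ such that the following holds in model 2.3. If $p\ge D$ and*

$$n\ge(1+\varepsilon)\,p\log_2(2s),$$

*then, with probability at least $1-e^{-p}$, any two equivalent mixtures in $\Omega_s$ agree outside some set of at most $D$ factors.*

**Proof:** Again let $n$ be minimal. Use Proposition 4.7 with $\varepsilon/2$, $N=2s\cdot(2s)!$ and $L=2s$, and put $D=K^C$. Given two equivalent mixtures, apply it to the functions $\tau+\beta_v'x$, $\tau\in T_v$, of Lemma 4.3. There are at most $2s$ classes.

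Suppose that the set $S$ of classes with nonzero signed mass is not empty. By Lemma 4.3, every connected component of $\Gamma_i$ has signed mass zero. The connected components therefore induce an $L$-local partition $\mathcal P_i$ of $S$ in which every block has at least two elements. For $Z$ uniform on $S$, (3) gives

$$n\le(1+\varepsilon/2)\,p\log_2(2s),$$

a contradiction. So every class has mass zero, and the mixtures agree outside $J$. ∎

**Remark 4.10 (Sharpness and scope)** *Fix $s$ and $\delta$, assume that some level has probability exactly $\delta$ at every design point, and let $p\to\infty$. If $s$ is a power of two, examples 3.4 and 3.3 show that Theorems 4.8 and 4.9 become false, for every constant $D$, when $1+\varepsilon$ is replaced by $1-\varepsilon$. This is already so for known Normal errors and equal proportions. For balanced two-level factors, the two thresholds are then $2p\log_2s$ and $p\log_2(2s)$.*

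*For other $s$, the leading terms of the upper and lower bounds differ by less than $p/\delta$ and $p$ respectively, and the exact constants are not determined here. The values of $D$ obtained in the proofs are large, and they grow faster than exponentially in $s$ except in the Normal case of Theorem 4.8.*
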